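\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tally}{\textsc{TallyStream}}
\newcommand{\best}{\textsc{BestBlock}}

\begin{document}
\title{A Short Proof for Streaming Maximization of Monotone Submodular
Functions in $\lceil n/c\rceil+c$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuhnle (2020) showed that a monotone submodular function on $n$ elements can be
maximized under a cardinality constraint $k$ to within a factor $1/(4c)-\eps$,
deterministically, in one pass, in linear time and with $\lceil n/c\rceil+c$
queries. The ratio tends to $(1-1/e)/(c+1)$ as $k$ grows. Much of the original
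proof bounds the value that is lost when stored elements are deleted. We give a
short proof in which this loss never has to be estimated. The threshold is taken
from a running total of gains, which deletion leaves unchanged, and the query
that follows a deletion is paid for by reading one block of double length. Both
ratios then follow from the same two telescoping sums. The proof also removes
$\eps$ from the ratio and lowers the memory from $O(ck\log(k)\log(1/\eps))$ to
$O(k+c)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
\begin{table}[t]
\caption{Deterministic single-pass algorithms for SMCC.}\label{table:cmp}
\begin{center}\small
\begin{tabular}{llll}\toprule
Reference & Ratio for all $k$ & Memory & Queries\\ \midrule
Chakrabarti and Kale \cite{CK} & $1/4$ & $O(k)$ & $2n$\\
Ene and Nguyen \cite{EN} & $1/4$ & $O(k)$ & $O(n)$\\
Balkanski et al.\ \cite{BDKP} & $1/4$ & $O(n)$ & $n$\\
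Kuhnle \cite{Kuh} & $1/(4c)-\eps$ & $O(ck\log(k)\log(1/\eps))$
  & $\lceil n/c\rceil+c$\\ \midrule
Theorem \ref{thm:main} & $1/(4c)$ & $O(k+c)$ & $\lceil n/c\rceil+c$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

Let $\mathcal U$ be a set of $n\ge1$ elements, let
$f:2^{\mathcal U}\to\mathbb R_{\ge0}$, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$ for
the \emph{gain} of $X$ with respect to $Y$. We identify an element with its
singleton. The function $f$ is \emph{monotone} if all gains are nonnegative, and
\emph{submodular} if $f(u\mid Y)\le f(u\mid Y')$ whenever $Y'\subseteq Y$ and
$u\notin Y$. Given such a function and an integer $k\ge1$, the problem of
submodular maximization under a cardinality constraint (SMCC) asks for a set of at
most $k$ elements whose value is close to $\opt=\max_{|S|\le k}f(S)$.

We use the model of Kuhnle \cite{Kuh}. The elements arrive in an arbitrary order.
An oracle returns the value of any set of stored elements, feasible or not. A
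query or an arithmetic operation takes unit time, and an element or a number takes
unit space.

The main theorem of \cite{Kuh} obtains a constant ratio in one pass with about one
query per $c$ elements. Its algorithm, \textsc{QuickStream}, adds a block of $c$
elements to a set $A$ if the gain is at least $f(A)/k$, and deletes the oldest
elements when $A$ becomes large. The threshold thus depends on the set from which
elements are deleted. One must therefore prove that $f(A)$ never falls and that
everything deleted has negligible value \cite[Lemmas 1 and 2]{Kuh}. These are the
longest steps of the analysis, and they are the source of both $\eps$ and the
logarithms. A second algorithm, with its own four lemmas, gives the limiting
ratio, and a third treats $k=1$.

\paragraph{Contributions}
We prove both algorithmic theorems of \cite{Kuh} from the definitions.
\begin{itemize}
\item Section \ref{sec:tally} proves the single-pass theorem in the following
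form.
\begin{theorem}\label{thm:main}
For every integer $c\ge1$, SMCC has a deterministic single-pass algorithm that
uses at most $\lceil n/c\rceil+c$ queries, $O(k+c)$ memory and $O(n)$ time. Its
guaranteed ratio is at least $1/(4c)$ for every $k$, and tends to $(1-1/e)/(c+1)$
as $k\to\infty$.
\end{theorem}
This implies \cite[Theorem 1]{Kuh}, which is the same statement with ratio
$1/(4c)-\eps$ and memory $O(ck\log(k)\log(1/\eps))$ (the logarithms being read as
at least $1$). Our proof has two lemmas, each a telescoping sum, in place of eight.
It has no counterpart of the deletion lemmas, and one formula gives both ratios.
For $k\le4c$ it suffices to keep the best block.

\item For completeness, Section \ref{sec:multi} derives the multi-pass theorem
\cite[Theorem 2]{Kuh} by the usual method of descending thresholds. The memory
bound $O(k\log k)$ stated there becomes $O(k)$.
\begin{theorem}\label{thm:multi}
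For $0<\eps<1$, SMCC has a deterministic algorithm with ratio $1-1/e-\eps$ that
uses $O(1/\eps)$ passes, $O(k)$ memory, and $O(n/\eps)$ queries and time. In
particular, the time is $O(n)$ for fixed $\eps$.
\end{theorem}
\end{itemize}
Table \ref{table:cmp} places Theorem \ref{thm:main} among earlier results.

\subsection{Related Work}
\paragraph{Fast Approximation Algorithms}
From \cite{Kuh} we take the use of blocks, the geometrically growing threshold,
deletion in batches, and the output of the most recently accepted elements. Short
analyses of this kind of rule are known when nothing is deleted; see Li et al.\
\cite[Section 3.1]{LFKK} and D\"utting et al.\ \cite[Section 4]{DFLNZ}. Balkanski
et al.\ \cite{BDKP} obtain ratio $1/4$ for any matroid in exactly $n$ queries, by
an algorithm that they note was found earlier by D\"utting et al. All of these
measure gains against every element accepted so far. They may store $\Omega(n)$
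elements, so they do not prove the streaming theorem. The streaming algorithm of
Chen and Kuhnle \cite{ChK} for non-monotone functions does delete, and it again
uses estimates for the deleted value. Our two lemmas follow the deletion-free
analyses (compare \cite[Lemmas 3 and 4]{Kuh}), but they hold exactly in the
presence of deletions.

\paragraph{Single-Pass Streaming Algorithms}
Recording the gain of an element on arrival, and comparing $f$ with sums of
recorded gains, goes back to Chakrabarti and Kale \cite{CK}; see also
\cite{CGQ,Chan}. The closest precedent for our threshold is the algorithm of Ene
and Nguyen \cite{EN}, whose thresholds depend on the gains of all accepted
elements, including those since discarded. They, and later Spaeh, Ene and Nguyen
\cite{SEN}, obtain ratio at least $1/4$ with linear time and $O(k)$ memory, in more
general settings. We therefore claim no novelty for a threshold of this type.

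These results do not supply the query bound of Theorem \ref{thm:main}. An
algorithm that measures gains against its current solution has to evaluate that
solution again after each eviction. This can double the number of queries, and
doubling all blocks to compensate turns the guarantee $1/(4c)$ into $1/(8c)$. What
we add is the observation that a plain sum of gains lets the deletion-free analysis
run on any stored set that contains the recent blocks. Evictions can then be
batched, and one double block pays for each batch.

Hajiaghayi, Mittal and Monemizadeh \cite[Theorem 1.8]{HMM} recently obtained the
larger ratio $1/2-\eps$, even for a knapsack constraint, with $O_\eps(k)$ memory.
They allow $O_\eps(1)$ queries per element.

\paragraph{Multi-Pass Streaming Algorithms}
Descending thresholds are due to Badanidiyuru and Vondr\'ak \cite{BV}. Kuhnle
\cite{Kuh} and Li et al.\ \cite{LFKK} reach linear time by starting them from a
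constant-factor estimate of $\opt$. Section \ref{sec:multi} is their argument.

\section{The $\tally_c$ Algorithm}\label{sec:tally}
We assume from now on that $f(\emptyset)=0$. Resetting this one value to $0$
preserves monotonicity, submodularity and $\opt$, and increases the value of no
set. We use two standard facts, both obtained by adding elements one at a time:
\begin{align}
f(X\mid Y)&\le f(X'\mid Y')
  &&\text{if $X\subseteq X'$ and $Y\supseteq Y'$,}\label{eq:dr}\\
\opt&\le f(Y)+k\max_{u\in\mathcal U}f(u\mid Y)
  &&\text{for every $Y\subseteq\mathcal U$.}\label{eq:opt}
\end{align}

The algorithm $\tally_c$ (Alg.\ \ref{alg:tally}) is for $k>4c$; smaller $k$ is
treated in Section \ref{sec:small}. Put $m=\lfloor k/c\rfloor-1\ge3$. The algorithm
cuts the stream into consecutive blocks and keeps a queue $Q$ of recently accepted
blocks. We also write $Q$ for their union. The variable $v$ holds $f(Q)$, so one
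query gives the gain $g=f(C\mid Q)$ of a new block $C$. The \emph{tally} $w$ is the
sum of the gains of all blocks ever accepted, and $C$ is accepted if $g\ge w/m$.
When $Q$ reaches $2m$ blocks, its older half is deleted and $w$ stays as it is.
Refreshing $v$ then costs a query, so the next block is given twice the usual
length.

\begin{algorithm}[t]
\caption{A single-pass algorithm for $k>4c$.}\label{alg:tally}
\begin{algorithmic}[1]
\Procedure{$\tally_c$}{$f,k$}
\State $m\gets\lfloor k/c\rfloor-1$, \ $Q\gets$ empty queue, \ $v\gets0$, \ $w\gets0$
\While{unread elements remain}
  \State $s\gets c$
  \If{$Q$ holds $2m$ blocks}
    \State delete the $m$ oldest blocks of $Q$
    \State $v\gets f(Q)$, \ $s\gets2c$ \Comment{one query}
  \EndIf
  \State $C\gets$ the next $s$ elements (all that remain, if fewer)
  \State $g\gets f(Q\cup C)-v$ \Comment{one query}
  \If{$g\ge w/m$}\label{line:test}
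    \State append $C$ to $Q$, \ $v\gets v+g$, \ $w\gets w+g$
  \EndIf
\EndWhile
\State \textbf{return} the union $S$ of the last $m$ blocks of $Q$ (all, if fewer)
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tally}
Let $k>4c$. Then $\tally_c$ uses at most $\lceil n/c\rceil+1$ queries, $O(k)$
memory and $O(n)$ time. Its output satisfies $|S|\le k$ and $f(S)\ge\rho\,\opt$,
where
\[
\rho=\frac{1-(1+1/m)^{-m}}{1+k/m}.
\]
Moreover, $\rho>1/(4c)$, and $\rho\to(1-1/e)/(c+1)$ as $k\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:tally}]
Each iteration before the last either reads $c$ elements and makes one query, or
reads $2c$ elements and makes two. Together these iterations read fewer than $n$
elements, so they make at most $\lceil n/c\rceil-1$ queries. The last iteration
makes at most two. At most $2m$ blocks, hence at most $4mc<4k$ elements, are held
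at any time. Each element is stored and discarded at most once, so the time is
$O(n)$.

A block longer than $c$ is read only directly after a deletion, and $m$ blocks are
accepted between successive deletions. So at most one of any $m$ consecutively
accepted blocks is longer than $c$, and $|S|\le(m+1)c\le k$.

For the ratio, let $B_1,\dots,B_t$ be the accepted blocks in order. Let $Q_i$ be
the queue against which $B_i$ was tested, and let $w_i$ be the tally just after
$B_i$ was accepted. Put $B_i=\emptyset$ and $w_i=0$ for $i\le0$. For
$1\le i\le t$ we have $w_i-w_{i-1}=f(B_i\mid Q_i)\ge0$ and
\begin{equation}\label{eq:sandwich}
B_{i-m}\cup\dots\cup B_{i-1}\;\subseteq\;Q_i\;\subseteq\;B_1\cup\dots\cup B_{i-1}.
\end{equation}
The right inclusion shows that the final tally is large compared with the optimum.

\begin{lemma}\label{lem:upper}
$\opt\le(1+k/m)\,w_t$.
\end{lemma}
\begin{proof}
Let $A=B_1\cup\dots\cup B_t$. By \eqref{eq:dr} and \eqref{eq:sandwich},
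\[
f(A)=\sum_{i=1}^t f(B_i\mid B_1\cup\dots\cup B_{i-1})
\le\sum_{i=1}^t f(B_i\mid Q_i)=w_t.
\]
An element $u\notin A$ lies in a block $C$ that failed the test on line
\ref{line:test}, at a time when $Q\subseteq A$ and $w\le w_t$. By \eqref{eq:dr},
$f(u\mid A)\le f(C\mid Q)<w_t/m$. Now apply \eqref{eq:opt} with $Y=A$.
\end{proof}

The left inclusion shows that the output is large compared with the final tally.

\begin{lemma}\label{lem:lower}
$f(S)\ge\bigl(1-(1+1/m)^{-m}\bigr)\,w_t$.
\end{lemma}
\begin{proof}
We have $S=B_{t-m+1}\cup\dots\cup B_t$. By \eqref{eq:dr} and \eqref{eq:sandwich},
\begin{align*}
f(S)&=\sum_{i=t-m+1}^t f(B_i\mid B_{t-m+1}\cup\dots\cup B_{i-1})\\
&\ge\sum_{i=t-m+1}^t(w_i-w_{i-1})=w_t-w_{t-m},
\end{align*}
where any terms with $i\le0$ vanish. The test on line \ref{line:test} gives
$w_i\ge(1+1/m)w_{i-1}$ for $1\le i\le t$. Hence $w_{t-m}\le(1+1/m)^{-m}w_t$; this
is trivial if $t\le m$.
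\end{proof}

The two lemmas give $f(S)\ge\rho\,\opt$. As $k\to\infty$ we have $m\to\infty$ and
$k/m\to c$, which gives the limit.

It remains to check that $\rho>1/(4c)$. Since $(1+1/m)^m$ increases with $m$ and
$m\ge3$, the numerator of $\rho$ is at least $1-(3/4)^3=37/64$. The denominator is
at most $9c/4$. Indeed, if $c=1$ then $k=m+1\ge5$, so $k/m\le5/4$. If $c\ge2$ then
$k<(m+2)c$, so $1+k/m<c/2+5c/3<9c/4$. Thus $\rho\ge37/(144c)>1/(4c)$.
\end{proof}

\subsection{Small $k$: The $\best_c$ Algorithm}\label{sec:small}
The algorithm that \cite{Kuh} uses for $k=1$ extends to all $k\le4c$, as follows.
The algorithm $\best_c$ reads blocks of $c$ elements (the last may be shorter),
queries the value of each, and keeps a block $B$ of largest value. At the end it
splits $B$ into at most $p=\lceil c/k\rceil$ nonempty parts of size at most $k$,
and returns a part $S$ of largest value.

\begin{theorem}\label{thm:small}
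Let $k\le4c$. Then $\best_c$ has ratio at least $1/(4c)$, and uses at most
$\lceil n/c\rceil+c$ queries, $O(c)$ memory and $O(n)$ time.
\end{theorem}
\begin{proof}
The algorithm holds two blocks, spends constant time per element, and makes at
most $\lceil n/c\rceil+p$ queries, where $p\le c$. Every element $u$ lies in some
block, so $f(u)\le f(B)$. By \eqref{eq:opt} with $Y=\emptyset$, and then by
subadditivity, $\opt\le kf(B)\le kp\,f(S)$. If $k\ge c$ then $kp=k\le4c$, and
otherwise $kp<c+k<2c$.
\end{proof}

Theorems \ref{thm:tally} and \ref{thm:small} together prove Theorem \ref{thm:main}.

\section{Multi-Pass Streaming Algorithm with Ratio $1-1/e-\eps$}\label{sec:multi}
First run the algorithm of Theorem \ref{thm:main} with $c=1$ and query the value
$\Gamma$ of its output, so that $\Gamma\le\opt\le4\Gamma$. Put
$\tau_j=4\Gamma(1-\eps)^j/k$ and $J=\lceil3/\eps\rceil$. Starting from
$T=\emptyset$, make further passes $j=1,\dots,J$. In pass $j$, add to $T$ each
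arriving $u\notin T$ with $f(u\mid T)\ge\tau_j$. Return $T$ as soon as $|T|=k$, or
else after pass $J$.

\begin{proof}[Proof of Theorem \ref{thm:multi}]
With $f(T)$ stored, each further pass takes at most $n$ queries, $O(n)$ time and
$O(k)$ memory. This gives the resource bounds.

The gap $D=\opt-f(T)$ never increases. Initially $D\le4\Gamma=k\tau_0$. Once pass
$j$ is complete, every element outside $T$ has gain less than $\tau_j$ by
\eqref{eq:dr}, so $D\le k\tau_j$ by \eqref{eq:opt}. An element added in pass $j$
therefore reduces the current gap $D$ by at least
$\tau_j=(1-\eps)\tau_{j-1}\ge(1-\eps)D/k$. If $k$ elements are added, the final gap
satisfies
\[
D\le\Bigl(1-\frac{1-\eps}{k}\Bigr)^k\opt\le e^{\eps-1}\,\opt\le(1/e+\eps)\,\opt,
\]
because $e^{\eps-1}\le(1-\eps)/e+\eps$ by convexity. Otherwise pass $J$ is
completed, and $D\le k\tau_J\le4e^{-3}\,\opt\le\opt/e$.
\end{proof}

\section{Conclusions}
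When the threshold is a sum of recorded gains, the ratio analysis needs only two
facts about the stored set: it consists of accepted blocks, and it contains the
last $m$ of them. The value of the deleted blocks is then irrelevant, and the only
price of deletion is room for one double block in the output. This proves Kuhnle's
theorem within the same query budget, with ratio $1/(4c)$ and memory $O(k+c)$.

\end{document}
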